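# Optimal Approximation Exponents for Conditional Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a dictionary of $K$ matrices can represent every $q\times p$ regression matrix of rank $r$ using $s$ entries. Xu and Lafferty's pessimistic analysis of conditional sparse coding rests on the claim that random rank one entries give excess risk about $K^{-s/(r(p+q))}$. We determine the best possible exponent of $K$, where $K\to\infty$ with the other parameters fixed. Under their constraints on the entries and coefficients, it is

$$(2+o(1))\,\frac{s}{r(\sqrt p+\sqrt q)^2},$$

provided that $r\ll s\ll r(p+q)$ and $r\ll\sqrt{p+q}$. Integer rank one matrices attain this exponent, and an entropy argument shows that no dictionary does better. For square matrices it is half of what dimension counting allows. We also show that the claim about random dictionaries is false. For square matrices with $r\ll s\ll p$, uniformly random rank one entries have exponent only $(1+o(1))\log_2(s/r)/p$.

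## 1. Introduction

Conditional sparse coding (Xu & Lafferty, 2012) fits one multivariate regression for each group of data and ties the regressions together through a dictionary. Each coefficient matrix $B\in\mathbb R^{q\times p}$ is written as $\sum_{k=1}^K\alpha_kD_k$. The entries $D_k$ are common to all groups, and few of the $\alpha_k$ are nonzero. To serve groups with no common structure, the dictionary must approximate arbitrary low rank matrices.

Proposition 5.1 of Xu and Lafferty addresses this task. Take one group and sample size $n=K$. Suppose that $B$ has rank at most $r$ and nuclear norm at most $L$, and that $s\le r(p+q)$. The proposition states that, with high probability, a random rank one dictionary admits coefficients with $\|\alpha\|_0\le s$, $\|\alpha\|_1\le L\sqrt s$ and excess risk at most

$$CL^2\left(\frac{(p+q)\log K}{K}\right)^{s/(r(p+q))}.\tag{1.1}$$

They leave open whether this bound is tight.

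No dictionary satisfies (1.1) with a dimension-free constant. Indeed, the span of $K=pq/2$ entries misses some matrix $e_ie_j^{\mathsf T}$ by squared distance at least $1/2$, while (1.1) tends to zero for $r=1$, $s=p+q$ and $p=q\to\infty$. What remains to be settled is the exponent of $K$. In this paper we let $K\to\infty$ with $p,q,r,s$ fixed, and we allow constants to depend on these four parameters.

We find the optimal exponent, up to a factor $1+o(1)$, when $r\ll s\ll r(p+q)$ and $r\ll\sqrt{p+q}$. In this range the exponent in (1.1) can be improved by the factor

$$\frac{2(p+q)}{(\sqrt p+\sqrt q)^2}\in[1,2)$$

and by no more. For square matrices, (1.1) therefore has exactly the right exponent, although a count of parameters suggests that it could be doubled.

The optimal exponent cannot be reached with the random dictionary for which (1.1) was stated. When $s+r<\min(p,q)$, we bound the exponent of that dictionary by a quantity logarithmic in $s/r$. The bound is asymptotically sharp when $p\asymp q$ and $r\ll s\ll p$.

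Both limits come from the fact that $UV^{\mathsf T}$ is a product. Approximating a rank one matrix by a nearby entry leaves a residual of rank two. With random entries, each further round of refinement costs twice as many terms as the last. Integer entries avoid the doubling, because two numbers with $t$ digits can be multiplied using $2t-1$ small products. Some redundancy is nevertheless unavoidable. If the terms of a code are split into two parts, then whatever one part fails to reveal about $U$ forces the other to reveal something about $V$.

## 2. Related Work

Fletcher et al. (2006) and Akçakaya & Tarokh (2008) proved lower bounds for sparse approximation of unstructured vectors. Jeong & Kim (2009) showed that successive refinement attains such a bound for exponentially large dictionaries. For low rank matrices the same counting gives (3.1) below, which is the best previous limit that we know. Our results show that it is not attained for square matrices.

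The closest construction that we know is that of Kaplan & Ordentlich (2025). They expand two vectors in $t$ lattice digits and compute their inner product with $t^2$ lookups in a small table. Applied to outer products, that expansion gives an exponent of order $\sqrt{s/r}/(p+q)$. We use instead the interpolation method of Karatsuba & Ofman (1962) and Toom (1963). A theorem of Sprindžuk (1969) lets the two factors have digits of different sizes.

Our lower bound parallels the fact that multiplying polynomials with $t$ coefficients requires $2t-1$ multiplications (Winograd, 1977). It also parallels the threshold restriction in multiplicative secret sharing (Cramer et al., 2000). Those results concern linear schemes, whereas our encoder is arbitrary. The final entropy inequality adapts the argument used for priority encoding transmission and multilevel diversity coding (Albanese et al., 1996; Yeung & Zhang, 1999).

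## 3. Problem Formulation

Let $R(B)=\mathbb E\|Y-BX\|^2$, with minimizer $B^*$. When $X$ has identity covariance, the excess risk is $R(B)-R(B^*)=\|B-B^*\|_F^2$. Any other nonsingular covariance changes it by bounded factors, which do not affect exponents. By scaling we take $L=1$, and we write

$$\mathcal B=\{B\in\mathbb R^{q\times p}:\operatorname{rank}B\le r,\ \|B\|_*\le1\}.$$

A dictionary is a collection $D=(D_1,\dots,D_K)$ with $\|D_k\|_*\le1$. The entries may have any rank, so this includes every dictionary that conditional sparse coding can output. Define

$$\mathcal E(D)=\sup_{B\in\mathcal B}\ \min_{\|\alpha\|_0\le s,\ \|\alpha\|_1\le\sqrt s}\Big\|B-\sum_k\alpha_kD_k\Big\|_F^2,\qquad \mathcal E_K=\inf_D\mathcal E(D).$$

The dictionary is chosen before the target. This is the situation in (1.1), and also when a learned dictionary is applied to a new group. Let $\underline\gamma$ and $\overline\gamma$ be the lower and upper limits of $-\log\mathcal E_K/\log K$ as $K\to\infty$.

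If $\mathcal E(D)\le\delta^2$, then rounding the coefficients to multiples of $\delta$ covers $\mathcal B$ by $O(K^s\delta^{-s})$ balls of radius $O(\delta)$. Since $\mathcal B$ has dimension $r(p+q-r)$, we obtain the counting bound

$$\overline\gamma\le\frac{2s}{r(p+q-r)-s}\qquad\text{for } s<r(p+q-r).\tag{3.1}$$

## 4. Coding by Interpolation

An *integer dictionary* consists of all matrices $ab^{\mathsf T}/(\|a\|\|b\|)$, where $a\in\mathbb Z^q$ and $b\in\mathbb Z^p$ are nonzero and lie in given cubes centered at the origin.

Fix integers $t_1,t_2\ge1$. Let $l_j$ be the Lagrange polynomials for the nodes $j=0,\dots,t_1+t_2-2$. If $a(z)$ and $b(z)$ are polynomial vectors of degrees less than $t_1$ and $t_2$, then for every $\xi$,

$$a(\xi)b(\xi)^{\mathsf T}=\sum_j l_j(\xi)\,a(j)b(j)^{\mathsf T}.\tag{4.1}$$

When the polynomials have small integer coefficients, the right side uses only a small dictionary. The left side can still range over a very fine set.

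---

**Algorithm 1** Coding by Interpolation

Input: a matrix $B\in\mathcal B$, integers $t_1,t_2$, scales $N_1,N_2$, and a number $\xi\in(0,1)$.

1. Compute the singular value decomposition $B=\sum_{i\le r}\sigma_iu_iv_i^{\mathsf T}$.
2. For each $i$:

   a. Find integer polynomial vectors $a(z),b(z)$ of degrees less than $t_1,t_2$, with coefficients $O(N_1),O(N_2)$, such that $a(\xi)/N_1\approx u_i$ and $b(\xi)/N_2\approx v_i$.

   b. Output the terms $\sigma_il_j(\xi)\,a(j)b(j)^{\mathsf T}/(N_1N_2)$.

---

**Remarks on implementation.** The output has at most $r(t_1+t_2-1)$ terms, and the dictionary never has to be stored. When $t_1=t_2$, we take $N_1=N_2=N$ and $\xi=1/N$, so step 2a is expansion in base $N$. Otherwise step 2a is a closest vector problem in dimension $t_1$ or $t_2$, solved once for each coordinate.

## 5. Theoretical Analysis

We assume throughout that $1\le r\le\min(p,q)$ and $s\ge\max(r,2)$. We first state what the construction achieves.

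**Theorem 5.1.** *If $r(t_1+t_2-1)\le s$, then integer dictionaries achieve*

$$\mathcal E(D)\le K^{-2/(q/t_1+p/t_2)+o(1)}.$$

*If moreover $t_1=t_2=t$, they achieve $\mathcal E(D)=O(K^{-2t/(p+q)})$. In particular,*

$$\underline\gamma\ge\frac{2\lfloor s/r\rfloor}{(\sqrt p+\sqrt q)^2}.$$

When $r$ divides $s$, the choice $t=\lceil s/(2r)\rceil$ gives the rate in (1.1) without the logarithm. All proofs are in Section 5.3.

### 5.1. Arbitrary Dictionaries

Our main theorem is a matching limit.

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that, if*

$$\epsilon=\Big(\frac rs\Big)^{1/3}+\frac r{\sqrt{p+q}}+\frac s{r(p+q)}\le c,$$

*then*

$$\overline\gamma\le(1+C\epsilon^{1/4})\,\frac{2s}{r(\sqrt p+\sqrt q)^2}.$$

Together, the two theorems show that $\underline\gamma$ and $\overline\gamma$ both equal $(2+o(1))s/(r(\sqrt p+\sqrt q)^2)$ along any sequence of parameters with $\epsilon\to0$. No condition on the ratio $p/q$ is needed. In this range, entries of higher rank give no asymptotic advantage over entries of rank one.

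The theorem does not cover $s$ of order $r(p+q)$, where the coefficients alone can carry a constant fraction of the information. For $s\le r(p+q-r)/2$, Theorem 5.1 and (3.1) still determine the exponent up to an absolute constant factor.

### 5.2. Random Dictionaries

Now let $D_k=a_kb_k^{\mathsf T}$, where all $a_k,b_k$ are independent and uniform on their unit spheres. Define

$$\psi(x,y)=x\log\frac{x+y}x+y\log\frac{x+y}y.$$

**Theorem 5.3.** *(a) Suppose that $s+r<\min(p,q)$, and fix $B$ of rank exactly $r$. With probability $1-O(1/\log K)$, every $\alpha$ with $\|\alpha\|_0\le s$ satisfies*

$$\Big\|B-\sum_k\alpha_kD_k\Big\|_F^2\ge\frac{\sigma_r(B)^2}{(1+\sqrt s)^4}\,(K\log K)^{-2\log(1+s/r)/\psi(p-r-s,\;q-r-s)}.$$

*(b) Let $\omega=\min(p,q)/(p+q)$. With probability tending to one,*

$$\mathcal E(D)=O\big(K^{-2\log(\omega s/r)/\psi(p,q)}\big).$$

If $p\asymp q$, $s/r\to\infty$ and $s=o(p)$, both exponents equal $(2+o(1))\log(s/r)/\psi(p,q)$. For $p=q$ this is $(1+o(1))\log_2(s/r)/p$.

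Part (a) places no restriction on the size of the coefficients. It refutes (1.1) even when the constant may depend on the dimensions and on $B$. Xu and Lafferty's statement does not specify the law of the random entries. The proof of (a) applies to independent pairs $(a_k,b_k)$ with any fixed bounded density on the product of the spheres.

### 5.3. Proofs

#### Proof of Theorem 5.1

It suffices to code $uv^{\mathsf T}$, for unit vectors $u,v$, with $t_1+t_2-1$ terms and $\|\alpha\|_1\le\sqrt2$. We then sum over the singular value decomposition.

Suppose first that $t_1=t_2=t$, and let $\xi=1/N$. Expansion in base $N$ gives polynomials with coefficients at most $N$ in absolute value, such that $a(\xi)/N=u+O(N^{-t})$ and $b(\xi)/N=v+O(N^{-t})$. We have $a(j),b(j)=O(N)$, so (4.1) uses an integer dictionary of size $O(N^{p+q})$.

As $N\to\infty$, we have $a(0)/N\to u$, $b(0)/N\to v$, $l_0(\xi)\to1$, and $l_j(\xi)\to0$ for $j\ne0$. Hence $\|\alpha\|_1\to1$, uniformly in $u,v$. The squared error is $O(N^{-2t})$, as claimed.

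For unequal degrees we use the following theorem of Sprindžuk (1969). For almost every real $\xi$, every $n\ge0$ and every $\eta>0$, there is $c>0$ such that $|P(\xi)|\ge c\,h^{-n-\eta}$ for all nonzero integer polynomials $P$ of degree at most $n$. Here $h$ is the largest absolute value of a coefficient of $P$. Fix such a $\xi$, close enough to zero that $\sum_j|l_j(\xi)|<\sqrt2$.

**Lemma 5.1.** *Fix $t\ge1$ and $\eta>0$, and put $N=\delta^{-1/t-\eta}$. For every $x\in[-1,1]$ there is an integer polynomial $P$ of degree less than $t$ such that $P(\xi)/N=x+O(\delta)$, and $P(j)/N=x+o(1)$ for each fixed $j$. Both estimates are uniform in $x$ as $\delta\to0$.*

*Proof.* Put $n=t-1$ and $Q=\delta^{-1/t}$. As $P=\sum_{i\le n}c_iz^i$ ranges over integer polynomials, the points

$$(Q^nP(\xi),\ c_1/Q,\ \dots,\ c_n/Q)$$

form a lattice of determinant one. Let $\lambda_1\le\dots\le\lambda_t$ be its successive minima in the maximum norm. A lattice point of norm at most one has $h\le tQ$, so Sprindžuk's theorem gives $\lambda_1\ge c'Q^{-\eta}$.

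Minkowski's second theorem gives $\lambda_1\cdots\lambda_t\le1$, and therefore $\lambda_t=O(Q^{n\eta})$. Every point of $\mathbb R^t$ is within $t\lambda_t$ of the lattice. Apply this to $(Q^nNx,0,\dots,0)$. Since $N=Q^{1+t\eta}$, we get $P(\xi)/N=x+O(Q^{-t})$ and $c_i/N=O(Q^{-\eta})$ for $i\ge1$. Both claims follow. ∎

Apply the lemma to each coordinate of $u$ with $t=t_1$, and to each coordinate of $v$ with $t=t_2$. Then (4.1) has error $O(\delta)$, and $\|\alpha\|_1\to\sum_j|l_j(\xi)|$. The dictionary has size

$$O(N_1^qN_2^p)=O\big(\delta^{-q/t_1-p/t_2-(p+q)\eta}\big).$$

Since $\eta$ is arbitrary, the first claim follows.

Finally, round up $\lfloor s/r\rfloor\sqrt q/(\sqrt p+\sqrt q)$ and $\lfloor s/r\rfloor\sqrt p/(\sqrt p+\sqrt q)$ to obtain $t_1$ and $t_2$. Then $t_1+t_2-1\le\lfloor s/r\rfloor$ and $q/t_1+p/t_2\le(\sqrt p+\sqrt q)^2/\lfloor s/r\rfloor$. ∎

#### Proof of Theorem 5.2

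Put $d=p+q$. Suppose that $\overline\gamma>2/\kappa$ for some $\kappa>0$. Then, along a sequence $\delta\to0$, there are dictionaries with $K\le\delta^{-\kappa}$ and $\mathcal E(D)\le\delta^2$. It suffices to prove that

$$s\kappa\ge(1-C\epsilon^{1/4})\,r(\sqrt p+\sqrt q)^2.\tag{5.1}$$

We may assume $s\kappa\le2rd$, since otherwise (5.1) is immediate. With $\mu=\kappa+1$, we then have $s\mu\le3rd$. Set

$$m=\lceil\sqrt d\rceil,\qquad \beta=\lceil(s/r)^{2/3}\rceil,\qquad M=\lceil\epsilon^{-1/4}\rceil.$$

In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with these parameters fixed. **All logarithms and entropies in this proof are to base $1/\delta$.**

Let $U$ be uniform on the points of $\delta\mathbb Z^{q\times r}$ with $\|U\|_F\le1$ and $\sigma_r(U)\ge1/(2\sqrt r)$. There are at least a constant times $\delta^{-qr}$ such points. Choose $V\in\delta\mathbb Z^{p\times r}$ independently in the same way. Then $UV^{\mathsf T}\in\mathcal B$.

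For each pair $(U,V)$, fix a code for $UV^{\mathsf T}$ and round its coefficients to multiples of $\delta$. This gives terms $Z_1,\dots,Z_s$ in a fixed set $\mathcal Z\ni0$ of size $O(\delta^{-\mu})$, with

$$\Big\|UV^{\mathsf T}-\sum_jZ_j\Big\|_F\le(s+1)\delta.$$

Write $Z_S=(Z_j)_{j\in S}$ for $S\subseteq[s]$, and write $P_E^\perp$ for the projection onto $E^\perp$.

The first lemma extracts a column space from one part of the code and a row space from the other.

**Lemma 5.2.** *For each $S\subseteq[s]$ there are subspaces $E_S\subseteq\mathbb R^q$ and $F_S\subseteq\mathbb R^p$, depending on $(U,V)$ and of dimension at most $2mr$, such that*

$$\|P_{E_S}^\perp UV^{\mathsf T}P_{F_{S^c}}^\perp\|_F=O(\delta).$$

*Given $S$ and $Z_S$, each of $E_S$ and $F_S$ has $O(\delta^{-s\mu/m})$ possible values. Also $E_\emptyset=\{0\}$ and $F_\emptyset=\{0\}$.*

*Proof.* We use the sparse cover theorem of Awerbuch & Peleg (1990). Every graph on $N$ vertices has a family of clusters, each with a center, with three properties:

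- Every closed neighborhood lies in a cluster.
- Every vertex of a cluster is within distance $2m-1$ of its center.
- Every vertex lies in at most $2mN^{1/m}$ clusters.

Take as vertices all sums of $s$ elements of $\mathcal Z$ and their negatives, so that $N=O(\delta^{-s\mu})$. Join two vertices if their difference is within $(s+1)\delta$ of a matrix of rank at most $r$.

The vertices $A=\sum_{j\in S}Z_j$ and $A'=-\sum_{j\notin S}Z_j$ are equal or adjacent. Let $T$ be the center of a cluster containing both, except that we take $T=0$ when $S=\emptyset$ or $S=[s]$. Then $A-T$ and $A'-T$ are both within $O(\delta)$ of matrices of rank at most $2mr$.

Fix a rule for choosing a best approximation of rank at most $2mr$. Let $E_S$ be the column space of the approximation to $A-T$. Let $F_{S^c}$ be the row space of the approximation to $A'-T$. The estimate follows from

$$UV^{\mathsf T}=(A-T)-(A'-T)+O(\delta).$$

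Given either $A$ or $A'$, there are $O(N^{1/m})$ choices of $T$. This proves the count. The claim about the empty set holds because the corresponding matrix $A-T$ or $A'-T$ is zero. ∎

Next we record how precisely a part of the code locates $U$ and $V$, in a form that changes slowly when a term is added. For a positive definite $r\times r$ matrix $\Omega$, let $\ell(\Omega)=\frac12\log\det\Omega$.

**Lemma 5.3.** *There are positive definite $r\times r$ matrices $\Omega_J,\Gamma_J$ for $J\subseteq[s]$, depending on $(U,V)$, with the following properties.*

*(a) We have $I\preceq\Omega_J\preceq O(\delta^{-2})I$ and $\Omega_J\preceq\Omega_{J\cup\{j\}}\preceq\delta^{-2/\beta}\Omega_J$. The same holds for $\Gamma$.*

*(b) We have $\ell(\Omega_J)+\ell(\Gamma_{J^c})\ge r-o(1)$. Both $\ell(\Omega_{[s]})$ and $\ell(\Gamma_{[s]})$ equal $r+o(1)$.*

*(c) Put $e_0=r(\beta\mu+s\mu/m+2mr+r)$. The pair $(J,Z_J)$ determines a list of $O(\delta^{-e_0})$ matrices, one of which satisfies $\|(U-\widehat U)\Omega_J^{1/2}\|_F=O(1)$. The same holds for $V$ and $\Gamma_J$.*

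*Proof.* Define

$$G_S=U^{\mathsf T}P_{E_S}^\perp U+\delta^2I,\qquad \Omega_J=I+\sum_{S\subseteq[s]}\delta^{2|S\setminus J|/\beta}\,G_S^{-1}.$$

Define $G'_S$ and $\Gamma_J$ in the same way from $V$ and $F_S$. Part (a) follows term by term.

Lemma 5.2 gives $\operatorname{tr}(G_JG'_{J^c})=O(\delta^2)$. This product has positive eigenvalues, so its determinant is $O(\delta^{2r})$. Since $\Omega_J\succeq G_J^{-1}$ and $\Gamma_{J^c}\succeq(G'_{J^c})^{-1}$, the first claim of (b) follows. For the second, $G'_\emptyset\succeq V^{\mathsf T}V\succeq I/(4r)$, so $\det G_{[s]}=O(\delta^{2r})$. Combine this with (a), and argue symmetrically for $\Gamma$.

For (c), write $\Omega_J=\sum_www^{\mathsf T}$, where $w$ runs over the columns of $I$ and of the matrices $\delta^{|S\setminus J|/\beta}G_S^{-1/2}$. There are $O(1)$ such vectors, each of norm at most $1/\delta$. Choose $w_1,\dots,w_r$ among them with largest absolute determinant. By Cramer's rule, every $w$ is a combination of these with coefficients in $[-1,1]$. Hence, for every matrix $A$,

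$$\|A\Omega_J^{1/2}\|_F\le O(1)\max_i\|Aw_i\|.\tag{5.2}$$

We now find vectors $y_i$ with $\|Uw_i-y_i\|\le2$. If $\|w_i\|\le1$, take $y_i=0$. Otherwise $w_i$ comes from a set $S$ with $|S\setminus J|<\beta$. In that case $w_i^{\mathsf T}G_Sw_i\le1$, so $Uw_i$ is within distance one of $E_S$. Take $y_i$ from a fixed 1-net of the ball of radius $1/\delta$ in $E_S$.

Given $(J,Z_J)$, we can specify $y_i$ by naming $S$, then $Z_{S\setminus J}$, then $E_S$, and then a net point. This leaves $O(\delta^{-\beta\mu-s\mu/m-2mr})$ possibilities. The integer vector $\bar w_i$ nearest to $w_i$ has $O(\delta^{-r})$ possibilities, and $\|U\bar w_i-y_i\|\le2+\sqrt r$.

For each possible tuple $(y_i,\bar w_i)_{i\le r}$, list one matrix $\widehat U$ with $\|\widehat U\|_F\le1$ that satisfies these $r$ inequalities, if there is one. For the true tuple, $\|(U-\widehat U)w_i\|=O(1)$ for all $i$. Now (5.2) completes the proof. ∎

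Let $J_\theta$ contain each element of $[s]$ independently with probability $\theta$, independently of $(U,V)$. Define

$$f(\theta)=\mathbb E\,\ell(\Omega_{J_\theta}),\qquad g(\theta)=\mathbb E\,\ell(\Gamma_{J_\theta}).$$

These are nonnegative polynomials, nondecreasing on $[0,1]$. By Lemma 5.3(b),

$$f(1),\,g(1)=r+o(1),\qquad\int_0^1(f+g)\ge r-o(1).\tag{5.3}$$

The next lemma shows that two random parts of the code reveal nearly the same directions. It uses the metric $\rho(\Omega,\Omega')=\frac12\|\log(\Omega^{-1/2}\Omega'\Omega^{-1/2})\|_F$.

**Lemma 5.4.** *If $J,J'$ are independent copies of $J_\theta$, then $\mathbb E\rho(\Omega_J,\Omega_{J'})^2\le f'(\theta)/(2\beta)$. The same holds for $\Gamma$ and $g$.*

*Proof.* The metric $\rho$ satisfies the semiparallelogram law (Bhatia, 2007, Chapter 6). That is, any two points $x_1,x_3$ have a midpoint $x$ such that, for all $y$,

$$\rho(x,y)^2\le\tfrac12\rho(x_1,y)^2+\tfrac12\rho(x_3,y)^2-\tfrac14\rho(x_1,x_3)^2.$$

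Apply this with $y=x_2$ and $y=x_4$, and use $\rho(x_2,x_4)^2\le2\rho(x,x_2)^2+2\rho(x,x_4)^2$. It follows that in every quadrilateral, the squared diagonals sum to at most the squared sides. Induction on the dimension gives the same inequality for the long diagonals and the edges of any cube of points (Enflo, 1969).

Apply it to the cube of matrices indexed by the sets that take each coordinate from either $J$ or $J'$, and average. The two sets differ in coordinate $j$ with probability $2\theta(1-\theta)\le1/2$, so

$$\mathbb E\rho(\Omega_J,\Omega_{J'})^2\le\tfrac12\sum_j\mathbb E\rho(\Omega_{J\setminus\{j\}},\Omega_{J\cup\{j\}})^2.$$

By Lemma 5.3(a), the eigenvalues of $\Omega_{J\setminus\{j\}}^{-1}\Omega_{J\cup\{j\}}$ have the form $\delta^{-2x_a}$ with $0\le x_a\le1/\beta$. The squared distance is therefore

$$\sum_ax_a^2\le\beta^{-1}\big(\ell(\Omega_{J\cup\{j\}})-\ell(\Omega_{J\setminus\{j\}})\big).$$

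The expected increments of $\ell$, summed over $j$, equal $f'(\theta)$. ∎

We now build a nested family of descriptions of $(U,V)$. For $1\le i<M$, the mean value theorem gives $\theta_i\in(i/M,(i+1)/M)$ with $f'(\theta_i)+g'(\theta_i)\le3Mr$. Put $\theta_M=1$, and write $f_i=f(\theta_i)$ and $g_i=g(\theta_i)$. Independently of $(U,V)$, draw nested sets $Q_1\subseteq\dots\subseteq Q_M$, with $Q_i$ distributed as $J_{\theta_i}$.

Let $\Phi_i$ and $\Psi_i$ be the matrices $\Omega_{Q_i}^{1/2}$ and $\Gamma_{Q_i}^{1/2}$ with entries rounded to multiples of $1/r$. Each has $O(\delta^{-r^2})$ possible values. The rounding error has spectral norm at most $1/2$, so $\Omega_{Q_i}^{-1/2}\Phi_i$ and $\Gamma_{Q_i}^{-1/2}\Psi_i$ have singular values in $[1/2,3/2]$.

Let $\Xi=(\Phi_i,\Psi_i)_{i\le M}$. Writing $[\,\cdot\,]$ for entrywise rounding to integers, define

$$W_i=\big(\Xi,\ [U\Phi_1],[V\Psi_1],\ \dots,\ [U\Phi_i],[V\Psi_i]\big).$$

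Let $W_0$ be constant.

**Lemma 5.5.** *Put $e=2e_0+2(M+1)r^2+2dr\sqrt{M/\beta}$. Let $1\le i\le M$, and let $J$ be a copy of $J_{\theta_i}$ independent of everything above. Then*

$$H(W_i)\ge qf_i+pg_i-o(1),\qquad H(W_i\mid J,Z_J)\le e+o(1).$$

*Proof.* A value of $W_i$ confines each row of $U$ to a translate of the ellipsoid $\{x:\|x\Phi_i\|\le\sqrt r\}$. Its semiaxes are at least a constant times $\delta$. It therefore contains $O(\delta^{-r}/|\det\Phi_i|)$ grid points. The same applies to $V$. Hence this value of $W_i$ has probability

$$O\big(|\det\Phi_i|^{-q}\,|\det\Psi_i|^{-p}\big).$$

Taking expected logarithms proves the first bound.

For the second bound, reveal $\Xi$, the rounded square roots $\Phi,\Psi$ of $\Omega_J,\Gamma_J$, and the matrices $\widehat U,\widehat V$ from Lemma 5.3(c). Given $(J,Z_J)$, these have entropy at most $2(M+1)r^2+2e_0+o(1)$.

Now $U$ lies in a known ellipsoid $\|(U-\widehat U)\Phi\|_F=O(1)$. This ellipsoid can be covered by

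$$O\Big(\prod_{a=1}^r\max\{1,\sigma_a(\Phi^{-1}\Phi_i)\}^q\Big)$$

translates of $\{A:\|A\Phi_i\|_F\le1\}$. These singular values are within constant factors of those of $\Omega_J^{-1/2}\Omega_{Q_i}^{1/2}$. By Cauchy–Schwarz, the logarithm of the number of translates is at most $q\sqrt r\,\rho(\Omega_J,\Omega_{Q_i})+o(1)$.

On each translate, the tuple $([U\Phi_1],\dots,[U\Phi_i])$ takes $O(1)$ values, because $\Omega_{Q_1}\preceq\dots\preceq\Omega_{Q_i}$. We treat $V$ in the same way.

For $i<M$, Lemma 5.4 bounds each expected distance by $\sqrt{3Mr/(2\beta)}$. For $i=M$, both distances are zero. The remaining entropy is thus at most $2dr\sqrt{M/\beta}+o(1)$. ∎

It remains to add up the cost of storing these descriptions redundantly. Let

$$\phi_i(\theta)=H(Z_{J_\theta}\mid J_\theta,W_i),$$

where $J_\theta$ is independent of $(U,V,Q_1,\dots,Q_M)$. By the chain rule,

$$\frac{\phi_i(\theta)}\theta=\sum_{j=1}^s\ \sum_{S\subseteq[j-1]}\mathbb P\big(J_\theta\cap[j-1]=S\big)\,H(Z_j\mid Z_S,W_i).$$

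Conditioning reduces entropy, so this ratio is nonincreasing in $\theta$. It is at most $s\mu+o(1)$.

Since $W_i$ determines $W_{i-1}$, Lemma 5.5 gives, with $J=J_{\theta_i}$,

$$\phi_{i-1}(\theta_i)-\phi_i(\theta_i)=I(Z_J;W_i\mid J,W_{i-1})\ge H(W_i)-H(W_{i-1})-e-o(1).$$

Divide by $\theta_i\ge1/M$ and sum over $i$. Because $\phi_i(\theta_i)/\theta_i\ge\phi_i(\theta_{i+1})/\theta_{i+1}$, the sum on the left is at most $\phi_0(\theta_1)/\theta_1$. Thus

$$s\mu+M^2e+o(1)\ge\sum_{i=1}^M\frac{H(W_i)-H(W_{i-1})}{\theta_i}.$$

Each $H(W_i)$ with $i\ge1$ has a nonnegative coefficient on the right, so we may insert its lower bound from Lemma 5.5. Put $f_0=g_0=0$. By Cauchy–Schwarz,

$$s\mu+M^2e+o(1)\ge\sum_i\frac{q(f_i-f_{i-1})+p(g_i-g_{i-1})}{\theta_i}\ge\frac{(\sqrt q\,f_M+\sqrt p\,g_M)^2}{\sum_i\theta_i(f_i-f_{i-1}+g_i-g_{i-1})}.\tag{5.4}$$

The points $0,\theta_1,\dots,\theta_M$ have gaps at most $2/M$. Since $f$ is nonnegative and nondecreasing,

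$$\sum_i\theta_i(f_i-f_{i-1})=f_M-\sum_{i=1}^{M-1}(\theta_{i+1}-\theta_i)f_i\le\Big(1+\frac2M\Big)f_M-\int_0^1f.$$

The same holds for $g$. By (5.3), the denominator in (5.4) is at most $r(1+4/M)+o(1)$. Letting $\delta\to0$, we obtain

$$s\kappa+s+M^2e\ge\frac{r(\sqrt p+\sqrt q)^2}{1+4/M}.$$

Our choices of $m$ and $\beta$, with $s\mu\le3rd$, give $e_0\le8\epsilon rd$ and $e\le22M\epsilon rd$. Also $s\le\epsilon rd$ and $d\le(\sqrt p+\sqrt q)^2$. Both $1/M$ and $M^3\epsilon$ are at most $8\epsilon^{1/4}$. This proves (5.1). ∎

#### Proof of Theorem 5.3

*(a)* Logarithms are natural again. Put

$$p'=p-r-s,\qquad q'=q-r-s,\qquad c_s=(1+\sqrt s)^2,\qquad\nu=\frac{\psi(p',q')}{\log(K\log K)}.$$

Consider a sequence of distinct indices $k_1,\dots,k_s$. Let $x_j$ be the distance from $a_{k_j}$ to the span of the columns of $B$ and of $a_{k_1},\dots,a_{k_{j-1}}$. Define $y_j$ in the same way from the rows of $B$ and the vectors $b_k$.

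Given the preceding vectors, $x_j^2$ has a beta distribution with first parameter $(q-r-j+1)/2>q'/2$. Thus $x_j^{-q'}$ has bounded conditional mean, and likewise $y_j^{-p'}$. There are at most $K^j$ sequences of length $j$. By Markov's inequality and a union bound, with probability $1-O(1/\log K)$ every sequence satisfies

$$\prod_{i\le j}(x_i/c_s)^{q'}(y_i/c_s)^{p'}\ge(K\log K)^{-j}\qquad\text{for all } j\le s.\tag{5.5}$$

Take any $s$-sparse code, padding with zero coefficients if necessary. Order its terms so that $|\alpha_1|\ge\dots\ge|\alpha_s|$, and put $\Delta=\operatorname{diag}(\alpha_1,\dots,\alpha_s)$. Apply Gram–Schmidt on each side, starting from the singular vectors of $B$. In the resulting bases of size $r+s$,

$$B=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad A=(a_{k_j})_j=\begin{pmatrix}A_0\\A_1\end{pmatrix},\qquad F=(b_{k_j})_j=\begin{pmatrix}F_0\\F_1\end{pmatrix}.$$

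Here $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, and $A_1,F_1$ are triangular with diagonals $(x_j)$ and $(y_j)$. The residual $\widetilde B=B-A\Delta F^{\mathsf T}$ satisfies

$$\begin{pmatrix}I&0\\A&I\end{pmatrix}\begin{pmatrix}0&\Delta\\\widetilde B&0\end{pmatrix}\begin{pmatrix}I&0\\F^{\mathsf T}&I\end{pmatrix}=\begin{pmatrix}\Delta F_0^{\mathsf T}&\Delta F_1^{\mathsf T}&\Delta\\\Sigma&0&A_0\Delta\\0&0&A_1\Delta\end{pmatrix}.$$

Exchange the first two block columns on the right. The result is block triangular, with eigenvalues $\alpha_jy_j$, $\sigma_i$ and $\alpha_jx_j$. The two outer factors on the left have spectral norm at most $1+\sqrt s$.

Weyl's inequality (Weyl, 1949) states that $\sum_i|\lambda_i(T)|^\nu\le\sum_i\sigma_i(T)^\nu$ for every square matrix $T$ and every $\nu>0$. Put $X_j=(x_j/c_s)^\nu$ and $Y_j=(y_j/c_s)^\nu$. After dividing by $c_s^\nu$, we obtain

$$(r+s)\|\widetilde B\|_F^\nu\ge r(\sigma_r/c_s)^\nu+\sum_j|\alpha_j|^\nu(X_j+Y_j-1).\tag{5.6}$$

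Apply $z-1\ge\log z$ to $z=(p'+q')X_j/q'$ and to $z=(p'+q')Y_j/p'$, with weights $q'$ and $p'$. This gives

$$(p'+q')(X_j+Y_j-1)\ge\psi(p',q')+q'\log X_j+p'\log Y_j.$$

By (5.5) and the choice of $\nu$, all partial sums of the right side are nonnegative. The weights $|\alpha_j|^\nu$ are nonincreasing, so summation by parts shows that the sum in (5.6) is nonnegative. Hence

$$\|\widetilde B\|_F\ge(\sigma_r/c_s)(1+s/r)^{-1/\nu},$$

which is the claim.

*(b)* Now put $\nu=\psi(p,q)/\log K$, $\omega_1=q/(p+q)$, $\omega_2=p/(p+q)$, and $\eta_i=\omega_i^{1/\nu}$. Both $\eta_i$ are negative powers of $K$, and $\eta_1^q\eta_2^p=1/K$.

Cover the product of the spheres by $O(K)$ products of caps with radii $\eta_1/2$ and $\eta_2/2$. Each product is missed by all entries with probability at most $\exp(-c'/(\eta_1\eta_2))$, where $c'>0$ does not depend on $K$. So, with probability tending to one, every pair of unit vectors $u,v$ has an entry with $\|u-a_k\|\le\eta_1$ and $\|v-b_k\|\le\eta_2$.

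Give a rank one term the weight $w$ to record that its norm is at most $w^{1/\nu}$. The identity

$$uv^{\mathsf T}=a_kb_k^{\mathsf T}+(u-a_k)v^{\mathsf T}+a_k(v-b_k)^{\mathsf T}$$

replaces such a term by one multiple of a dictionary entry and two terms of weights $\omega_1w$ and $\omega_2w$.

Start from $uv^{\mathsf T}$ with weight one, and split a heaviest term $\lfloor s/r\rfloor$ times, as in a Tunstall code. The weights always sum to one, and each is at least $\omega$ times the largest. At the end there are more than $s/r$ weights, so each is at most $r/(\omega s)$. The residual therefore has norm at most

$$(s+1)\Big(\frac r{\omega s}\Big)^{1/\nu}=(s+1)K^{-\log(\omega s/r)/\psi(p,q)}.$$

The coefficients have $\ell_1$ norm at most $1+s\max(\eta_1,\eta_2)$, which tends to one. Summing over the singular value decomposition completes the proof. ∎

## 6. Examples

The table evaluates the bounds on the exponent for $r=1$ and $s=99$. Larger exponents mean smaller excess risk. The integer dictionaries use $(t_1,t_2)=(50,50)$ in the first row and $(75,25)$ in the second.

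| $(p,q)$ | Stated in (1.1) | Random, Theorem 5.3(a) | Integer, Theorem 5.1 | Counting limit (3.1) |
|---|---|---|---|---|
| $(1000,1000)$ | 0.0495 | at most 0.0074 | at least 0.0500 | 0.1042 |
| $(1000,9000)$ | 0.0099 | at most 0.0031 | at least 0.0125 | 0.0200 |

Both rows are explicit counterexamples to (1.1) for random dictionaries. In both rows the integer dictionary exceeds the stated exponent. Theorem 5.2 has unspecified absolute constants, so we do not evaluate it at these sizes. It shows that, as $\epsilon\to0$, the gap between the last two columns closes at the value attained by the integer dictionary.
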